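# Rational Agreement Against Self-Enforcing Coalitions: A Square-Root Law for Deposits

Claude

*Autonomous unpublished manuscript*

## Abstract

A large enough coalition of rational players can fork any partially synchronous consensus protocol. Baiting protocols respond by paying colluders to defect, out of deposits proportional to the gain $g$ of a fork. We show that a deposit proportional to $\sqrt g$ is necessary and sufficient in the following model. There are private channels, signatures, and an escrow that can levy fines even after a fork. Colluders value outcomes alike and cannot make binding agreements, but they may carry out any correlated plan from which no member gains more than $\epsilon$ by defecting.

Let there be $t$ crash, $b$ Byzantine and $k$ rational players among $n$, with $2\le n-2t-3b\le k$. Our first result is that keeping the fork probability of every such plan at most $p\le 1/2$ requires a deposit $\Omega(\sqrt{g\epsilon/p}/n)$, whatever the number of rounds and however deposits are redistributed.

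Our second result matches this bound, up to a factor polynomial in $n$, by adding one round to any consensus protocol. It assumes that decisions stay private until the escrow settles, and that $\epsilon$ and the cost of non-termination are at most $pg$. For $\epsilon=0$, any positive deposit then handles coalitions of any size once $n\ge 2t+3b+2$. With one player fewer, the deposit must be linear in $g$.

## 1 Introduction

Participants in a blockchain can profit from making two other participants decide differently, because such a *fork* lets them spend the same assets twice. In a partially synchronous network [9], a protocol that tolerates faults must decide without hearing from everyone. A coalition that covers the intersection of two quorums can therefore fork it.

Ranchal-Pedrosa and Gramoli [15] showed that this happens even when all faults are benign. With $t$ crashes and $k$ rational players, robust consensus requires $n>k+2t$ unless the protocol uses *baiting*, that is, unless it makes a colluder better off for betraying its coalition. They asked how much baiting can achieve.

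The baiting protocols proposed so far [14, 16, 18] offer a traitor more than its share of the loot. Their deposits consequently grow in proportion to the value they protect. This looks unavoidable, since a traitor who stops the fork gives up its share. However, a traitor need not stop the fork. It can make the fork slightly less likely, and a very small payment can make that worthwhile.

**Our result.** We determine, up to factors polynomial in $n$, the deposit needed against coalitions whose plans must enforce themselves. Each colluder gains $g$ from a fork and loses $c$ from non-termination. A plan may be correlated with the scheduler and with $b$ Byzantine players. It is *$\epsilon$-stable* if no member gains more than $\epsilon$ by departing from it. We require that *every* $\epsilon$-stable plan fork with probability at most $p$.

We assume private channels, signatures, and an escrow that takes no part in the protocol but settles deposits afterwards. If decisions stay private until then, $p\le1/2$, and $c,\epsilon\le pg$, the answer is as follows (Corollary 4.5).

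| Number of players | Optimal deposit, up to $\mathrm{poly}(n)$ factors |
|---|---|
| $n=2t+3b+1$ | $g$ |
| $2t+3b+2\le n\le 2t+3b+k$ | $\sqrt{g\epsilon/p}$ |
| $n>2t+3b+k$ | $0$ |

The last row is the known quorum-intersection regime, and the middle row is our main result. For exactly rational players and crash faults, it replaces the condition $n>k+2t$ by $n\ge 2t+2$, with an arbitrarily small deposit and an arbitrarily small fork probability.

The protocol is easiest to see with two colluders. Each secretly sends a number to the victim along with its vote. The victim accepts with a probability that peaks when the numbers are equal. If both colluders signed conflicting votes, the one whose number is slightly ahead pays a smaller fine. With deposit $L$, moving ahead by a small amount $x$ saves about $Lx$ and costs about $gx^2$, so some move gains about $L^2/g$. Randomizing does not rescue the coalition. The two colluders' moves shift the difference of the numbers in opposite directions, so their first-order effects on the fork cancel when the two incentive constraints are added.

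The lower bound rests on a general fact. In a finite game whose payoffs are a common payoff plus transfers of size $B$, some $\epsilon$-correlated equilibrium comes within $B^2/\epsilon$ of the best common payoff (Lemma 3.1). The number of strategies plays no role, so extra rounds cannot improve on the square root.

Finally, we let the coalition observe decisions. Here we assume crash faults only, large $n$, linear resilience margins, $c\le g$, $\epsilon\le g/n$, and a public random string drawn after the faults are fixed. For a small constant error probability, the optimal deposit among protocols that only levy fines is then $\Theta(\sqrt{g\epsilon/n})$, which is tight in $n$ as well (Corollary 4.8).

### 1.1 Related work

Abraham et al. [1] introduced robustness against mixtures of rational and faulty players. TRAP [16] uses baiting to solve rational agreement for $n>\max(\frac32k+3b,\,2(k+b))$. SNARE [18] extends it to coalitions of about 73% of the players in the $5f+1$ setting. STAKE [14] treats repeated consensus with $\lfloor n/3\rfloor+1$ honest players, and obtains a small ratio of stake to liquidity by assuming that network partitions rarely succeed. In all three, the deposit is linear in the gain. In the related alerting problem, concentrating rewards makes the cost of bribery quadratic in $n$ [12], but still linear in the deposit. Srivastava and Gujar [19] argue that baiting protocols can also have forking equilibria, which is why we quantify over all stable plans.

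Our model is not comparable with these. TRAP and SNARE settle payments inside the protocol, whereas we assume an escrow. Some such assumption is needed to fine players after a fork, as Budish et al. [7] show that slashing cannot be guaranteed in partial synchrony against a third of the stake. Also, the scheduler of [15, 16] has complete information, whereas ours cannot read private messages.

Appending a round of signed votes to a consensus protocol is due to Civit et al. [8], and SNARE uses such a round for its deposit-free regime. Restricting attention to self-enforcing deviations follows Bernheim et al. [6] and, with correlation, Moreno and Wooders [11]. Small transfers unravel coordination in the mechanisms of Abreu and Matsushima [2] and in the traveler's dilemma [5]. The contrast between first-order effects and second-order losses is familiar from Akerlof and Yellen [3]. Our lower bound reads dual variables as a Markov chain, an idea of Hart and Schmeidler [10] and Myerson [13]. To our knowledge, the quantitative bound of Lemma 3.1 and our protocols are new.

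### 1.2 Roadmap

Section 2 gives the model. Section 3 proves the lower bounds. Section 4.1 presents the one-round protocol, and Section 4.2 treats observable decisions. Section 5 concludes.

## 2 Preliminaries

The game has a set $N$ of $n$ players and a scheduler. The scheduler repeatedly picks a player to move and the pending messages that this player receives. Message delays, and the gaps between a player's moves, obey a bound that the protocol does not know. Each move has finitely many possibilities. The game lasts $T\le\infty$ moves, and the *horizon* $T$ is also unknown to the protocol.

**Failure model.** At most $t$ players are *crash* players, which follow the protocol until the scheduler stops them. At most $b$ are *Byzantine*. A set $K$ of at most $k$ players are *rational*, and the rest are *correct*. Correct and crash players are called *obedient*. The scheduler and the Byzantine players together form the *adversary*. As in [15], the adversary and the rational players know everyone's type. We assume $t+b\ge1$ and $k\ge 1$, and write
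$$q=n-t-b,\qquad s=n-2t-3b.$$
Two sets of $q$ players share at least $2q-n=s+b$ members.

**Cheap talks and cryptography.** Communication is free and uses authenticated private channels. Of a message between non-Byzantine players, the adversary sees only the endpoints, timing and length. It does not see their local states. Each player controls what is sent on its own channels. Signatures are ideal: nobody can forge the signature of a player that follows the protocol.

**Consensus and disagreements.** Each player has a binary input. *Agreement* means that no two obedient players decide differently. *Validity* means that if all inputs are $v$, obedient players decide only $v$. *Termination* means that all correct players decide. A run is a *fork* if agreement fails. It is a *stall* if it is not a fork and some correct player has not decided by the horizon.

Decisions are *private* local outputs, except in Section 4.2. There they are *observable*: each is revealed at once to the adversary and the rational players.

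**Deposits and baiting.** Each player locks a deposit $L$ in an escrow. At any move, a player may send the escrow a private authenticated *report*. The escrow sends nothing. After the game, it applies a rule specified by the protocol to all reports made, and gives each player $i$ a net transfer $x_i$ with
$$x_i\ge -L,\qquad \sum_{i\in N}x_i\le 0.$$
This covers both rewards financed by slashing and reduced penalties for traitors. A protocol is *fines-only* if every $x_i$ is always at most $0$.

**Rational players.** Let $g>0$ and $c\ge0$. Rational player $i$ has utility $V+x_i$, where
$$V=g\cdot\mathbf 1[\text{fork}]-c\cdot\mathbf 1[\text{stall}].$$
These are the preferences of [15], with agreement normalized to $0$. There are no other payments between players.

**Robustness.** Fix the types and the horizon. A *plan* is a joint distribution over the inputs, a strategy for the adversary, and a pure strategy $a_i$ for each $i\in K$. Player $i$ is told its input and $a_i$. Strategies may involve any communication within the coalition and with the adversary.

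**Definition 2.1 (stable plan).** A plan is *$\epsilon$-stable* if no $i\in K$ raises its expected utility by more than $\epsilon$ by playing $\kappa(a_i)$ in place of $a_i$, for any measurable map $\kappa$ on its strategies.

A stable plan is thus an $\epsilon$-correlated equilibrium [4] among the colluders. Only single defections are considered, and the adversary needs no incentive at all.

**Definition 2.2 (secure protocol).** For $\epsilon\ge0$ and $0<p<1$, a protocol is *$(\epsilon,p)$-secure* if the following hold for all types, inputs and adversaries.

- **(S1)** If the rational players follow it and $T=\infty$, it solves consensus with probability one, counting them as correct. A player that follows it is never fined, whatever the others do.
- **(S2)** If $T=\infty$, no rational player gains by being the only rational player to deviate.
- **(S3)** For every horizon, every $\epsilon$-stable plan forks with probability at most $p$.

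Stable plans may still stall. In a fines-only protocol, however, (S3) implies that no stable plan gives any member more than $pg$.

Consensus with $t$ crash and $b$ Byzantine players is solvable exactly when $s\ge1$. See [9] for $t=0$ or $b=0$, and [17] for the mixed case. We assume $s\ge 1$ and let $\Pi$ be any protocol that solves it.

## 3 Impossibility result

We first bound the harm that small transfers can do to players with a common interest.

**Lemma 3.1.** *Consider a finite game with payoffs $u_i(a)=w(a)+y_i(a)$, where $\sum_i y_i(a)^2\le B^2$ for every profile $a$. For every $\epsilon>0$, it has an $\epsilon$-correlated equilibrium $\mu$ with*
$$\mathbb E_\mu[w]\ \ge\ \max_a w(a)-B^2/\epsilon .$$

*Proof.* Maximize $\mathbb E_\mu[w]$ over distributions $\mu$, subject to
$$\mathbb E_\mu[u_i(\kappa(a_i),a_{-i})-u_i(a)]\le\epsilon\quad\text{for all } i\text{ and }\kappa.$$
This linear program is feasible because correlated equilibria exist. Let $w^*$ be its value and let $\lambda_{i,\kappa}\ge0$ be optimal dual multipliers. Put $\lambda_i=\sum_\kappa\lambda_{i,\kappa}$ and $\lambda=\sum_i\lambda_i$. For a function $f$ on profiles, put
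$$(\mathcal L_if)(a)=\sum_\kappa\lambda_{i,\kappa}\big(f(\kappa(a_i),a_{-i})-f(a)\big).$$
Strong duality gives, for every profile $a$,
$$w(a)-w^*+\epsilon\lambda\ \le\ \sum_i\mathcal L_iw(a)+\sum_i\mathcal L_iy_i(a).\tag{1}$$

Start a Markov process $a(\tau)$ at a maximizer of $w$. Its coordinates evolve independently, and coordinate $i$ applies the map $\kappa$ at rate $\lambda_{i,\kappa}$.

Fix $\tau>0$. The number $X_i$ of maps applied to coordinate $i$ by time $\tau$ is Poisson with mean $\lambda_i\tau$. For $\lambda_i>0$, let $\psi(\ell)=\mathbb E[y_i(a(\tau))\mid X_i=\ell]$. Independence of the coordinates and the Poisson identity $\mathbb E[X_i\psi(X_i)]=\lambda_i\tau\,\mathbb E[\psi(X_i+1)]$ give
$$\mathbb E[\mathcal L_iy_i(a(\tau))]=\lambda_i\,\mathbb E[\psi(X_i+1)-\psi(X_i)]=\frac1\tau\,\mathbb E\big[y_i(a(\tau))\,(X_i-\lambda_i\tau)\big].$$
The first and last expressions both vanish if $\lambda_i=0$. The variances of the $X_i$ sum to $\lambda\tau$, so by Cauchy–Schwarz,
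$$\sum_i\mathbb E[\mathcal L_iy_i(a(\tau))]\le B\sqrt{\lambda/\tau}.$$

Let $e(\tau)=\mathbb E[w(a(\tau))]-w^*$, so that $e'(\tau)=\sum_i\mathbb E[\mathcal L_iw(a(\tau))]$. Taking expectations in (1) yields
$$e(\tau)-e'(\tau)\le B\sqrt{\lambda/\tau}-\epsilon\lambda .$$
Multiply by $\exp(-\tau)$ and integrate over $(0,\infty)$. Since $e$ is bounded, the left side integrates to $e(0)$. Hence
$$\max_a w(a)-w^*=e(0)\le B\sqrt{\pi\lambda}-\epsilon\lambda\le\frac{\pi B^2}{4\epsilon}\le \frac{B^2}{\epsilon}.\qquad\blacksquare$$

The next lemma is the partition argument of [9, 15].

**Lemma 3.2.** *Let $s\le k$. Suppose that a protocol, when followed, satisfies validity and termination with probability at least $1-\eta$, where $\eta<g/(8(g+c))$. Then there are inputs, types with $|K|=s$, and an adversary such that, for every large enough finite horizon, some pure profile of $K$ has $\mathbb E[V]\ge 3g/4$.*

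*Proof.* Partition $N$ into sets $A_0,A_1,K,H$ of sizes $t+b$, $t+b$, $s$ and $b$. In *world $v$*, all inputs are $v$, the players of $A_{1-v}$ are faulty and silent, and everyone else follows the protocol under a round-robin schedule with immediate delivery. Put $\eta'=g/(8(g+c))$. For some $R$, in each world $v$, all of $A_v$ decides $v$ within $R$ rounds with probability at least $1-\eta'$.

Now let each $A_v$ be correct with input $v$, let $K$ be rational, and let $H$ be Byzantine. The scheduler first runs $R$ rounds among $A_0\cup K\cup H$, and then $R$ rounds among $A_1\cup K\cup H$. In each phase it delivers only messages sent in that phase. Afterwards it schedules everyone in round-robin order and delivers everything. All delays are bounded.

Let the members of $K\cup H$ act as in world $0$ for their first $R$ moves, and then restart and act as in world $1$. The escrow is silent, so during its phase $A_v$ has the same distribution of views as in world $v$. A fork therefore occurs with probability at least $1-2\eta'$, and $\mathbb E[V]\ge g-2\eta'(g+c)=3g/4$. Fixing the coins of $K$ suitably gives a pure profile. ∎

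If the coalition could bind its members to this profile, each would earn at least $3g/4-L$. A deposit linear in $g$ would then be unavoidable. For stable plans we obtain the following bounds.

**Theorem 3.3.** *Let $s\le k$ and $p\le1/2$. A protocol that meets the hypothesis of Lemma 3.2 and satisfies (S3) has*
$$L\ge\frac1{3n}\sqrt{\frac{g\epsilon}{p}}.$$
*If it is fines-only, then $L\ge\sqrt{g\epsilon/(2ps)}$. If $s=1$, then $L\ge g/(4n)$, even for $\epsilon=0$.*

*Proof.* Fix the inputs, types and adversary of Lemma 3.2, and a large finite horizon. This defines a finite game among the members of $K$. Let $w(a)$ and $\bar x_i(a)$ be the expectations of $V$ and $x_i$ under profile $a$. Then $\max w\ge3g/4$, and $a$ forks with probability at least $w(a)/g$.

Adding constants to payoffs does not change incentives. The numbers $y_i=\bar x_i+L$ are nonnegative and sum to at most $nL$, so Lemma 3.1 applies with $B=nL$. For a fines-only protocol, take $y_i=\bar x_i+L/2$ and $B=L\sqrt s/2$.

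The first two claims are trivial for $\epsilon=0$, so let $\epsilon>0$. With probability $2p$, play the $(\epsilon/2p)$-correlated equilibrium given by Lemma 3.1. Otherwise play an exact correlated equilibrium. The gain from a deviation is linear in the distribution, so this plan is $\epsilon$-stable. By (S3),
$$p\ \ge\ 2p\Big(\frac34-\frac{2pB^2}{g\epsilon}\Big).$$
Thus $B^2\ge g\epsilon/(8p)$, which gives both claims.

If $s=1$, an optimal strategy $a$ of the only rational player is a $0$-stable plan. Its utility is at least $3g/4-L$, and its transfer is at most $(n-1)L$. So $g/2\ge w(a)\ge3g/4-nL$. ∎

The proofs are unchanged if decisions are observable, or if the protocol has a finite public random string.

## 4 Closing the gap: baiting with small deposits

Let $s\ge2$ and $m=s(s-1)/2$. Our protocols have integer parameters $W\ge1$ and $D\ge2$. A *dial* is an element of $\mathbb Z_M$, where $M=(D+2)W$. We write $|d|$ for the circular distance from $d$ to $0$, and call $d$ *aligned* if $|d|<W$. We use three functions.

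The *mismatch* of $d$ is $\varphi(d)=3u^2-2u^3$, where $u=\min(|d|/W,1)$. It lies in $[0,1]$, vanishes at $0$, and equals $1$ unless $d$ is aligned. Its extension to the real circle is continuously differentiable, and bounding its first and second derivatives gives
$$|\varphi(d\pm1)-\varphi(d)|\le\frac3{2W},\qquad|\varphi(d+1)+\varphi(d-1)-2\varphi(d)|\le\frac6{W^2}.\tag{2}$$

The *penalty* $\rho$ falls linearly from $\rho(-W)=1$ to $\rho(W)=0$, and rises linearly back to $1$ along the remaining arc. Thus
$$\rho(d)-\rho(d+1)=\frac1{2W}\ \text{ for aligned } d,\qquad \rho(d)-\rho(d+1)\ge-\frac1{DW}\ \text{ for all } d.\tag{3}$$

The *acceptance probability* is $F(z)=\Pr[U\ge z]$, where $U$ is the sum of two independent uniform variables on $[0,m/2]$. It is non-increasing, with $F(0)=1$ and $F(z)=0$ for $z\ge m$. Moreover,
$$|F'|\le 2/m,\qquad F'\text{ is }(4/m^2)\text{-Lipschitz}.\tag{4}$$

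### 4.1 From consensus to rational agreement in one round

A *vote* of player $i$ consists of a value signed by $i$ as a vote, together with $n$ dials indexed by the players. Votes have a fixed length. If $j$ holds votes from $i$ and $i'$, define
$$d^j_{ii'}=(\text{dial } i' \text{ of } i\text{'s vote})-(\text{dial } i\text{ of } i'\text{'s vote}).$$

A *selection* from a set $P$ of players consists of a set $Q\subseteq P$ of size $q$ and, for each $i\in Q$, a set $Q_i\subseteq P\setminus\{i\}$ of size $q-1$. Its *pairs* are the ordered pairs $(i,i')$ with $i\in Q$ and $i'\in Q_i$. Its *cost* at $j$ is the sum of $\varphi(d^j_{ii'})$ over its pairs.

**Protocol 1 (player $j$).**

1. Draw a private copy $U_j$ of $U$, and run $\Pi$.
2. When $\Pi$ outputs $v_j$, send all players, including $j$, a vote for $v_j$ with all dials $0$.
3. On receiving the first well-formed vote directly from a player, report it to the escrow and then keep it.
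4. Let $P_j$ be the set of players whose kept vote is for $v_j$. The *score* $z_j$ is the least cost of a selection from $P_j$, or $\infty$ if $v_j$ is undefined or $|P_j|<q$. Decide $v_j$ as soon as $z_j\le U_j$.

The player continues to run $\Pi$ and step 3 after deciding. The score is computed by sorting: for each $i$, add its $q-1$ smallest mismatches, and then add the $q$ smallest of these totals.

**Settlement.** A player is *exposed* if the reports contain its vote signatures on both values. An exposed player $i$ pays
$$\frac L{n^2}\sum_{j\in N}\ \sum_{i'\ne i}\rho(d^j_{ii'}),$$
computed from the first votes that $j$ reported for $i$ and $i'$. A missing term counts as $1$. Other players pay nothing. The protocol is fines-only, and no fine exceeds $L$.

**Lemma 4.1.** *Let $j,j'$ be obedient, with $v_j\ne v_{j'}$ and $|P_j|,|P_{j'}|\ge q$. Then at least $s$ rational players are exposed. If also $z_j<m$, then $d^j_{ii'}$ is aligned for more than $m$ ordered pairs of distinct exposed rational players.*

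*Proof.* Any $q$ members of $P_j$ include at least $s+b$ members of $P_{j'}$. These signed both values, and both signatures were reported. So they are exposed and are not obedient, and at least $s$ of them are rational.

Take a cheapest selection at $j$. Apply this observation to $Q$, and then to $Q_i\cup\{i\}$ for each exposed rational $i\in Q$. The selection has at least $s(s-1)=2m$ pairs of exposed rational players. Each unaligned pair costs $1$, so fewer than $m$ of them are unaligned when $z_j<m$. ∎

We need only one deviation per player, and it serves as the baiting strategy. The *nudge* of $i\in K$ adds $1$ to every dial indexed by $K\setminus\{i\}$, in every vote that $i$ sends to an obedient player. In all other respects, $i$ acts as if it had sent the recommended votes. In particular, it lies if its partners ask what it sent.

Fix a plan, and let $\omega$ denote all randomness other than the obedient players' $U_j$. The messages that an obedient player sends to other players depend neither on the dials it receives nor on $U_j$. Nor do the times and lengths of its reports. By induction on the moves, we get two facts.

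- The value of $\omega$ determines the run apart from the obedient players' decisions. In particular, it determines all fines and the last score $z_j$ that each obedient $j$ checks (with $z_j=\infty$ if there is none).
- For fixed $\omega$, a nudge changes only the shifted dials, the obedient players' reports of them, and the resulting scores, decisions and fines. The nudge of $i$ adds $1$ to $d^j_{ii'}$ and subtracts $1$ from $d^j_{i'i}$, for obedient $j$ and $i'\in K\setminus\{i\}$.

Scores never increase during a run. So, given $\omega$, the obedient players decide independently, with probabilities $F(z_j)$. Let $E$ be the set of $\omega$ for which the plan has positive conditional probability of a fork.

**Lemma 4.2.** *Fix $\omega$, and let $G_i$ be the decrease in the fine of $i$ when $i$ alone nudges. Then*
$$\sum_{i\in K}G_i\ \ge\ \frac L{n^2}\Big(\frac m{2W}\,\mathbf 1_E-\frac{nk^2}{DW}\Big).$$

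*Proof.* The sum is $L/n^2$ times a sum of at most $nk^2$ terms $\rho(d^j_{ii'})-\rho(d^j_{ii'}+1)$, where $j$ is obedient, $i,i'\in K$, and $i$ is exposed. By (3), each term is at least $-1/(DW)$. On $E$, two obedient players with different values have scores below $m$. By Lemma 4.1, more than $m$ of the terms then equal $1/(2W)$. ∎

The savings are thus of order $1/W$. The combined harm of the nudges to the outcome is only of order $1/W^2$.

**Lemma 4.3.** *Let $s\le k$ and $\Lambda=25n^2k^3/m^2$. Fix $\omega$, and let $\Delta_i$ be the change in $\mathbb E[V\mid\omega]$ when $i$ alone nudges. Then*
$$\sum_{i\in K}\Delta_i\ \ge\ -(g\,\mathbf 1_E+c)\,\Lambda/W^2 .$$

*Proof.* We have $V=g\cdot\mathbf 1[\text{fork}]+c\cdot\mathbf 1[\text{no stall}]-c$. Given $\omega$, both events are increasing in the set of obedient players that decide. Let $\Phi(z)$ be the probability of one of them, as a function of the finite scores. Infinite scores stay infinite under a nudge. We claim that the changes in $\Phi$ caused by the nudges sum to at least $-\Lambda/W^2$.

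The function $\Phi$ is a multilinear function of the numbers $F(z_j)$. That multilinear function has first partial derivatives in $[0,1]$ and mixed second partial derivatives in $[-1,1]$. By (4), $\Phi$ is non-increasing, $|\partial_j\Phi|\le2/m$, and
$$\Phi(z+\delta)\ge\Phi(z)+\nabla\Phi(z)\cdot\delta-\frac2{m^2}\|\delta\|_1^2.\tag{5}$$

Fix a cheapest selection at each obedient $j$ with a finite score. Let $\delta_{ij}$ be the change in its cost when $i$ nudges. At most $2k$ pairs are affected by this nudge. Moreover, each pair of rational players is shifted by $+1$ under the nudge of one member and by $-1$ under the nudge of the other. Hence (2) gives
$$|\delta_{ij}|\le\frac{3k}W,\qquad\Big|\sum_{i\in K}\delta_{ij}\Big|\le\frac{6k^2}{W^2}.\tag{6}$$

After $i$ nudges, the score of $j$ is at most $z_j+\delta_{ij}$. By monotonicity, (5) and (6), the changes in $\Phi$ sum to at least
$$-n\cdot\frac2m\cdot\frac{6k^2}{W^2}-k\cdot\frac2{m^2}\Big(\frac{3nk}W\Big)^2\ \ge\ -\frac{24\,n^2k^3}{m^2W^2},$$
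where we used $2m\le nk$. This proves the claim. Outside $E$ the conditional fork probability is $0$, so no nudge can lower it. ∎

**Theorem 4.4.** *Suppose that decisions are private, $2\le s\le k$, and $0\le\epsilon\le pg$. Put $\hat g=g+3c/p$. If $L>0$ and*
$$L\ \ge\ \frac{40\,n^3k^2}{m^2}\sqrt{\frac{\hat g\,\epsilon}{p}},$$
*then Protocol 1 is $(\epsilon,p)$-secure with $W=\lceil4n^2\Lambda\hat g/(Lm)\rceil$ and $D=\lceil12nk^2/(mp)\rceil$.*

*Proof.* Suppose that the rational players follow the protocol. Then at least $q$ players are neither crash nor Byzantine, and they all obtain the same valid output $v$ from $\Pi$. Their votes give each of them a selection of cost $0$, so each decides $v$. Any decision needs $q>t+b$ votes, one of which is theirs, so no other value is decided. A player that follows the protocol is never exposed. This proves (S1).

By Lemma 4.1 and $s\ge2$, a single rational deviator cannot cause a fork. Its utility is therefore at most $0$, which is what it gets by following. This proves (S2).

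For (S3), take an $\epsilon$-stable plan. Stability gives $\mathbb E[G_i+\Delta_i]\le\epsilon$ for each $i\in K$. Summing, and applying Lemmas 4.2 and 4.3,
$$k\epsilon\ \ge\ \Pr[E]\Big(\frac{Lm}{2n^2W}-\frac{g\Lambda}{W^2}\Big)-\frac{c\Lambda}{W^2}-\frac{Lk^2}{nDW}.$$
By the choice of $W$, the expression in parentheses is at least $Lm/(4n^2W)$. Therefore
$$\Pr[\text{fork}]\le\Pr[E]\le\frac{4n^2k\epsilon W}{Lm}+\frac{4n^2c\Lambda}{LmW}+\frac{4nk^2}{mD}.$$
The second term is at most $c/\hat g\le p/3$, and the third is at most $p/3$. Since $W\le 4n^2\Lambda\hat g/(Lm)+1$, the first is at most
$$\frac{400\,n^6k^4\,\hat g\epsilon}{m^4L^2}+\frac{4n^2k\epsilon}{Lm}\ \le\ \frac p4+\frac p{20}<\frac p3 .$$
For the bound $p/20$, note that $2m\le nk$ and $\epsilon\le p\hat g$ imply $L\ge80n^2k\epsilon/(mp)$. ∎

When $s=\Omega(n)$ and $c\le pg$, the deposit is $O(n\sqrt{g\epsilon/p})$. For $L\le g$, a dial has $O(\log(n\hat g/(Lp)))$ bits. So for $\epsilon=0$, halving the deposit or the fork probability costs a constant number of bits per dial and no extra rounds.

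**Corollary 4.5.** *Suppose that decisions are private, $p\le1/2$, and $c,\epsilon\le pg$. Let $L^*$ be the infimum of the deposits of $(\epsilon,p)$-secure protocols.*

1. *If $s>k$, then $L^*=0$.*
2. *If $2\le s\le k$, then $\dfrac1{3n}\sqrt{\dfrac{g\epsilon}p}\le L^*\le\dfrac{80\,n^3k^2}{m^2}\sqrt{\dfrac{g\epsilon}p}$.*
3. *If $s=1$, then $g/(4n)\le L^*\le3kg$.*

*Proof.* Theorem 3.3 gives the lower bounds. Theorem 4.4 with $\hat g\le4g$ gives the upper bound in case 2.

For the other cases, drop the dials, let $j$ decide when $|P_j|\ge q$, and fine each exposed player $L$. As before, (S1) holds and a fork exposes at least $s$ rational players. If $s>k$, no fork is possible, so $L=0$ works.

If $s=1$, take $L=3kg$. A lone deviator that forks gets $g-L<0$, so (S2) holds. Each member can secure $-c$ by following the protocol, so the members' utilities in an $\epsilon$-stable plan sum to at least $-k(c+\epsilon)$. They also sum to at most $(kg-L)\Pr[\text{fork}]$. Hence $\Pr[\text{fork}]\le(c+\epsilon)/(2g)\le p$. ∎

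### 4.2 From private to observable decisions

A coalition that sees a victim refuse to decide can retaliate, for instance by filing reports that raise one member's fine. Such threats do not affect all members alike, so they do not cancel when the incentive constraints are added. We overcome them in large systems by giving each member very little influence on anything observable.

In this subsection $b=0$, as in the crash model of [15]. A *committee* is a list of $r$ seats, each held by a player, together with a threshold $h$. It is *balanced* if rational players hold fewer than $h$ seats, and players other than crash players hold at least $h$.

**Protocol 2.**

1. Each player runs $\Pi$ and sends each seat a vote for its output, with all dials $0$.
2. Each seat $j$ reports and keeps the first well-formed vote received directly from each player.
3. The first time that seat $j$ holds $q$ votes for one value, from a set $Q$, it sums $\varphi(d^j_{ii'})$ over the ordered pairs of distinct members of $Q$. Call the sum $z$. It tosses one coin, and with probability $F(z)$ sends all players an *endorsement* of that value.
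4. A player decides the first value for which it has endorsements from at least $h$ seats.

Settlement is as before, with $j$ ranging over the seats and $L/(rn)$ in place of $L/n^2$. We set $D=n$.

The coalition can now react to each coin. The next lemma controls the effect of this.

**Lemma 4.6.** *Consider a binary tree of depth at most $r$, with a biased coin at each internal node and leaf values in an interval of length $1$. Consider up to $k$ perturbations of the biases. Suppose that at each node the perturbations $e_i$ satisfy $|e_i|\le\alpha$ and $|\sum_ie_i|\le\beta$. Then the resulting changes $\Delta_i$ in the expected leaf value satisfy*
$$|\Delta_i|\le r\alpha,\qquad\Big|\sum_i\Delta_i\Big|\le r\beta+kr^2\alpha^2 .$$

*Proof.* We use induction on $r$; a single leaf is trivial. Let the root have bias $x$. Let its subtrees have unperturbed expectations $Y^1,Y^0$ and changes $\Delta^1_i,\Delta^0_i$. Then
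$$\Delta_i=e_i(Y^1-Y^0)+(x+e_i)\Delta_i^1+(1-x-e_i)\Delta_i^0 .$$
This gives $|\Delta_i|\le\alpha+(r-1)\alpha$. Now sum over $i$ and separate the terms $e_i(\Delta^1_i-\Delta^0_i)$. We get
$$\Big|\sum_i\Delta_i\Big|\le\beta+\big((r-1)\beta+k(r-1)^2\alpha^2\big)+2k(r-1)\alpha^2\le r\beta+kr^2\alpha^2.\qquad\blacksquare$$

**Theorem 4.7.** *For every $\gamma>0$ there is a constant $C$ with the following property. Let $b=0$, $n-2t\ge\gamma n$, $n\ge Cr^2/p$, $c\le g$ and $\epsilon\le g/n$. If $L>0$ and*
$$L\ge\frac{C\,r^{3/2}}p\sqrt{\frac{g\epsilon}n},$$
*then Protocol 2, with a suitable $W$, is $(\epsilon,p)$-secure for all types under which the committee is balanced. This holds even if decisions are observable.*

*Proof.* Take $C$ large enough that $s\ge2$ and $r\le n$. If the rational players follow the protocol, every seat that does not crash endorses the common output of $\Pi$, and no other value gathers $q>t$ votes. Followers are never exposed. This gives (S1).

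In a fork, two obedient seats have endorsed different values. Their sets $Q$ share at least $s$ players, all rational and exposed. This gives (S2) as before. An endorsement requires $z<m$, so more than $m$ ordered pairs of these players are aligned at the first of the two seats.

For (S3), fix a plan and all randomness other than the coins of the obedient seats in step 3. The possible runs form a tree of depth at most $r$ that branches at these coins. For given coin outcomes, a nudge changes only the shifted dials, their reports and the fines. So it leaves the tree and the value of $V$ at each leaf unchanged, and it replaces each bias $F(z)$ by some $F(z+\delta_i)$.

The bounds (6) hold for these $\delta_i$, for the same reason as before. By (4), Lemma 4.6 applies with
$$\alpha=\frac{6k}{mW}=O\Big(\frac1{nW}\Big),\qquad\beta=\frac{12k^2}{mW^2}+\frac{18k^3}{m^2W^2}=O\Big(\frac1{W^2}\Big).$$
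Here we used $m\ge\gamma^2n^2/4$, and the hidden constants depend only on $\gamma$.

Split the gain from the nudge of $i$ into three parts.

- The first is the decrease in its fine at each leaf, averaged under the original biases. As in Lemma 4.2, these parts sum to at least $\Pr[\text{fork}]\cdot Lm/(2rnW)-L/W$.
- The second is the effect of the changed biases on its fine, computed with the shifted dials. Fines lie in $[0,L]$, so this part is at least $-r\alpha L$ for each $i$.
- The third is the effect of the changed biases on $V$. These parts sum to at least $-(g+c)(r\beta+kr^2\alpha^2)$.

Average over the fixed randomness. In an $\epsilon$-stable plan the gains sum to at most $k\epsilon$. Rearranging gives, for some $C_0$ depending only on $\gamma$,
$$\Pr[\text{fork}]\le C_0\Big(\frac{r\epsilon W}L+\frac{r^2}n+\frac{r^2g}{nLW}\Big).$$
Set $W=\lceil3C_0r^2g/(pnL)\rceil$. The last term contributes at most $p/3$, and the middle term at most $C_0p/C$. Since $\epsilon\le g/n$ implies $L\ge Cr\epsilon/p$, the first contributes at most
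$$\frac{3C_0^2r^3g\epsilon}{pnL^2}+\frac{C_0r\epsilon}L\le\Big(\frac{3C_0^2}{C^2}+\frac{C_0}C\Big)p .$$
For large $C$, the total is at most $p$. ∎

**Corollary 4.8.** *Fix $\gamma>0$ and $0<p\le1/20$. Let $b=0$, $c\le g$ and $\epsilon\le g/n$. Let $n$ be large enough, and suppose that*
$$\gamma n\le n-2t\le k\le n-t-\gamma n .$$
*Suppose that a public random string is drawn after the types are fixed. Consider the fines-only protocols that satisfy (S3) and, when followed, solve consensus with probability at least $1-p$. The infimum of their deposits is $\Theta(\sqrt{g\epsilon/n})$, whether decisions are private or observable. The constants depend only on $\gamma$ and $p$.*

*Proof.* Theorem 3.3 applies with $\eta=p$ and gives the lower bound.

For the upper bound, fill $r=\lceil2\gamma^{-2}\ln(4/p)\rceil$ seats independently and uniformly, and set $h=(k/n+\gamma/2)r$. By Hoeffding's inequality, the committee is unbalanced with probability at most $2\exp(-\gamma^2r/2)\le p/2$. Apply the proof of Theorem 4.7 with $p/2$ in place of $p$, letting the members nudge only when the committee is balanced. They can do so because they know the types. The probability of a fork with a balanced committee is then at most $p/2$. ∎

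## 5 Conclusion & Future Work

Against coalitions that cannot bind their members, baiting need not outbid the loot. With private channels, private decisions and an escrow, one extra player and one extra round suffice for coalitions of any size, at a deposit that scales as $\sqrt{g\epsilon}$. The lower bound also marks the limit of this approach. For fixed $n$ and $p$, no protocol can guarantee an incentive to defect of more than order $L^2/g$. Small deposits therefore protect only against colluders who respond to small incentives, and with our unoptimized constants the savings appear only when $g/\epsilon$ is very large.

Three questions remain. The first is the exact dependence on $n$ in Corollary 4.5. The second is whether observable decisions can be tolerated with Byzantine players, or with a negligible fork probability. The third is how the law changes when colluders weigh forks against stalls differently, since the cancellation behind our protocols uses their common valuation.
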